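# A SHORT PROOF OF THE OPTIMAL RATE OF CONVERGENCE OF ERROR FOR kNN MEDIAN REGRESSION ESTIMATES

Claude

*Autonomous unpublished manuscript*

### Abstract

Let $H_{nk}(Z_n)$ be the mean absolute error, given the sample $Z_n$, of the $k$-nearest neighbor estimate of a conditional median. Chen and Zhao showed that $P(H_{nk_n}(Z_n)\geqslant\varepsilon)=O(e^{-Ck_n})$ when $k_n/n\to0$ and $\log n/k_n\to0$, and that the order of the exponent is optimal. We give a short proof of both assertions. We keep their assumptions of a unique median, weakly continuous conditional laws and an integrable quantile envelope, but need no density for the covariate. Like their proof, ours requires a norm whose balls cut out polynomially many subsets of a finite set, such as the Euclidean or maximum norm. An example shows that this requirement cannot be omitted.

## § 1. Introduction and Main Result

Consider a random vector $(X,Y)$ in $R^d\times R^1$ and a sample $Z_n=\{(X_i,Y_i),\ i=1,\cdots,n\}$ of independent copies of it. Write $X^n=(X_1,\cdots,X_n)$, let $Q$ be the law of $X$, and let $F(\cdot|x)$ be the conditional law of $Y$ given $X=x$, with median $\xi(x)$.

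Fix a norm on $R^d$, with closed balls $B(x,r)$. Let $N(x)$ be the set of indices of the $k$ points $X_i$ nearest to $x$, ties going to the smaller index. (When $Q$ has a density, the tie rule does not affect the error.) The kNN estimate $\xi_{nk}(x)$ is a sample median of $\{Y_i: i\in N(x)\}$. Any convention will do, provided at least half of these values are $\geqslant\xi_{nk}(x)$ and at least half are $\leqslant\xi_{nk}(x)$. Its error is

$$H_{nk}(Z_n)=\int|\xi_{nk}(x)-\xi(x)|\,dQ(x).$$

For the kNN mean and bounded $Y$, Beck [2] obtained an exponential bound on the corresponding error. Chen and Zhao [1] treated the median, an estimate they attribute to Zheng Zhongguo, and allowed unbounded $Y$. Let $m(x,p)$ be the largest absolute value of a $p$-quantile of $F(\cdot|x)$, and put

$$G(x,\delta)=\sup\{m(x',\tfrac12\pm\delta):\|x'\|\leqslant2\|x\|\}.$$

Their conditions are the following.

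1°. For every $x$, the median of $F(\cdot|x)$ is unique.

2°. $F(\cdot|x')\to F(\cdot|x)$ weakly whenever $x'\to x$.

3°. $EG(X,\delta_0)<\infty$ for some $\delta_0\in(0,\frac12)$.

4°. $Q$ has a density $f$, and for all small $a>0$ the set $\{f>a\}$ is open up to a Lebesgue null set.

They also ask that the distance be "suitable". What their proof uses, with $v=2d$, just before formula (19) of [1], is that for some constant $v$,

$$\#\big\{\{i:x_i\in B\}: B\text{ a closed ball}\big\}\leqslant n^v\quad\text{for all }n\geqslant2,\ x_1,\cdots,x_n\in R^d.\tag{1}$$

We make this standing assumption explicit. In § 3 we verify it for the Euclidean and maximum norms, and show that the upper bound below is false for some norm without it.

**Theorem 1.** (a) *Suppose that the norm satisfies* (1), *that* 1°–3° *hold, and that*

$$k_n/n\to0,\qquad\log n/k_n\to0.\tag{2}$$

*Then for every $\varepsilon>0$ there is $C>0$ such that*

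$$P(H_{nk_n}(Z_n)\geqslant\varepsilon)=O(e^{-Ck_n}).\tag{3}$$

(b) *Let $d=1$, $k_n\to\infty$, $k_n/n\to0$ and $c>0$. There is a law of $(X,Y)$, depending on $\{k_n\}$ and $c$, which satisfies* 1°–4° *and for which*

$$P(H_{nk_n}(Z_n)\geqslant n)\geqslant\tfrac15e^{-ck_n}\quad\text{for all large }n.\tag{4}$$

This contains Theorem 1 of [1]. Part (a) is its upper bound, without 4°. Part (b) with $c=\log2$ gives its optimality assertion, that $\limsup e^{Ck_n}P(H_{nk_n}(Z_n)\geqslant\varepsilon)\geqslant1$ for all $\varepsilon>0$ and $C>\log2$.

The proof in [1] is the only earlier one we know. It uses the density to populate a grid of cubes that shrink with $n$, and controls the estimate on and off the grid by separate arguments, with four exceptional events. We use a finite family of balls that does not depend on $n$, and only two events. The main simplification is that one inequality, (10) below, traps the estimate between quantiles of levels $\frac12\pm\delta$. For small $\delta$ it gives accuracy on a bounded set and an integrable bound outside that set at the same time.

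The ingredients have precedents. Counting the responses beyond a quantile in every ball is the idea of [1], where it serves, at level $\delta_0$, only to bound the size of the estimate. A bound on the neighbor distances combined with a union bound over neighbor sets is the usual route to uniform results for kNN means; see Devroye [3], Kpotufe [4] and Jiang [5]. Portier [6] gives uniform bounds for the kNN empirical measure when the density is bounded above and below on its support. Our covering of directions is a variant of Stone's cone argument [7], and replaces a fact stated without proof in [1, § 2 (I) 5].

Theorem 1 is proved in § 2, and § 3 contains some remarks.

## § 2. Proof of Theorem 1

**(I) Preliminary facts.**

1. We use Hoeffding's inequality [8]: if $T$ is a sum of $l$ independent indicators and $t>0$, then $P(T-ET\geqslant lt)$ and $P(T-ET\leqslant-lt)$ are each at most $e^{-2lt^2}$.

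2. *For fixed $X^n$, the set $N(x)$ takes at most $n^{2v}$ values as $x$ varies.*

*Proof.* Let $r$ be the distance from $x$ to its $k$th neighbor. By the tie rule, $N(x)$ is determined by the two sets $\{i:\|X_i-x\|<r\}$ and $\{i:\|X_i-x\|\leqslant r\}$. Each is cut out by some closed ball, so (1) applies.

3. Put $q_p(x)=\min\{y:P(Y\leqslant y|x)\geqslant p\}$ for $0<p<1$. This $p$-quantile is measurable in $x$ and nondecreasing in $p$, and $q_{1/2}=\xi$. *Under* 1° *and* 2°, *$q_p(x')\to\xi(x)$ as $(x',p)\to(x,\frac12)$.*

*Proof.* Take continuity points $a<\xi(x)<b$ of $F(\cdot|x)$, as close to $\xi(x)$ as we like. By 1°, $P(Y\leqslant a|x)<\frac12<P(Y\leqslant b|x)$. By 2°, $P(Y\leqslant a|x')<p<P(Y\leqslant b|x')$ for $(x',p)$ near $(x,\frac12)$. Hence $a<q_p(x')\leqslant b$.

**(II) A fixed family of balls.** Fix $\varepsilon>0$, write $G(x)=G(x,\delta_0)$, and let $S$ be the support of $Q$. Nothing in this step depends on $n$.

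The unit sphere is compact. So there is a finite set $D_1\subset\{z\in S:\|z\|\geqslant2\}$, possibly empty, such that for every $x\in S$ with $\|x\|\geqslant2$, the direction $x/\|x\|$ is within $\frac12$ of $z/\|z\|$ for some $z\in D_1$. If also $\|x\|\geqslant\|z\|$, then

$$\|x-z\|\leqslant(\|x\|-\|z\|)+\|z\|\cdot\Big\|\frac{x}{\|x\|}-\frac{z}{\|z\|}\Big\|\leqslant\|x\|-1.\tag{5}$$

By 3°, choose $R\geqslant2$ so large that $D_1\subset B(0,R)$ and

$$\int_{\|x\|>R}G\,dQ<\varepsilon/4.\tag{6}$$

Next choose $\delta\in(0,\delta_0]$ such that

$$|q_{\frac12\pm\delta}(x')-\xi(x)|\leqslant\varepsilon/2\quad\text{whenever }\|x\|\leqslant R,\ \|x'-x\|\leqslant2\delta.\tag{7}$$

If there were no such $\delta$, compactness would give $x_j\to x$, $x_j'\to x$ and $p_j\to\frac12$ with $|q_{p_j}(x_j')-q_{1/2}(x_j)|>\varepsilon/2$. But both terms tend to $\xi(x)$ by (I) 3.

Finally, add to $D_1$ a finite $\delta$-net of the compact set $S\cap B(0,R)$, and call the resulting set $D$. Since $D\subset S$,

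$$\eta=\min_{z\in D}Q(B(z,\delta))>0.$$

Put $\rho(x)=2\delta$ for $\|x\|\leqslant R$ and $\rho(x)=\|x\|$ for $\|x\|>R$. By the net in the first case and by (5) in the second,

$$\text{for every }x\in S,\ \ B(x,\rho(x))\text{ contains }B(z,\delta)\text{ for some }z\in D.\tag{8}$$

**(III) Proof of (a).** Let $n\geqslant2$ and $k\leqslant\eta n/2$. By Hoeffding's inequality, except with probability at most $|D|e^{-\eta^2n/2}$, every ball $B(z,\delta)$, $z\in D$, contains at least $k$ of the $X_i$. In that case (8) gives

$$\|X_i-x\|\leqslant\rho(x)\quad\text{for all }x\in S,\ i\in N(x).\tag{9}$$

Call an index $i$ *high* if $Y_i>q_{\frac12+\delta}(X_i)$, and *low* if $Y_i<q_{\frac12-\delta}(X_i)$. Given $X^n$, the indices are high independently, each with probability at most $\frac12-\delta$. So a given set of $k$ indices is at least half high with conditional probability at most $e^{-2\delta^2k}$. The same holds for low indices. By (I) 2, except with probability at most $2n^{2v}e^{-2\delta^2k}$, every $N(x)$ is less than half high and less than half low.

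Suppose this is so. At least half of the $i\in N(x)$ have $Y_i\geqslant\xi_{nk}(x)$, so one of these is not high. Likewise, some $i\in N(x)$ with $Y_i\leqslant\xi_{nk}(x)$ is not low. Therefore

$$\min_{i\in N(x)}q_{\frac12-\delta}(X_i)\leqslant\xi_{nk}(x)\leqslant\max_{i\in N(x)}q_{\frac12+\delta}(X_i)\quad\text{for all }x.\tag{10}$$

Assume (9) and (10), and let $x\in S$. If $\|x\|\leqslant R$, then (7) gives $|\xi_{nk}(x)-\xi(x)|\leqslant\varepsilon/2$. If $\|x\|>R$, every neighbor has $\|X_i\|\leqslant2\|x\|$. Since $\delta\leqslant\delta_0$ and $q_p$ is monotone in $p$, both $\xi_{nk}(x)$ and $\xi(x)$ then lie in $[-G(x),G(x)]$. By (6),

$$H_{nk}(Z_n)\leqslant\frac\varepsilon2+2\int_{\|x\|>R}G\,dQ<\varepsilon.$$

We have shown that

$$P(H_{nk}(Z_n)\geqslant\varepsilon)\leqslant|D|e^{-\eta^2n/2}+2n^{2v}e^{-2\delta^2k}.\tag{11}$$

Under (2), this applies to $k=k_n$ for large $n$ and gives (3) with $C=\delta^2$.

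**(IV) Proof of (b).** Put $t_n=\log(n/2k_n)$. As $t_n\to\infty$, only finitely many $t_n$ lie below any given level. Hence there is a continuous nondecreasing $g\geqslant0$ on $R^1$ with $g(t_n)\geqslant n^3$ for all $n$. Let $X$ be standard exponential, let $W$ be an independent indicator with $P(W=1)=p=\frac12e^{-c}$, and set

$$Y=Wg(X).$$

The law $F(\cdot|x)$ puts mass $1-p>\frac12$ at $0$ and the rest at $g(x)$. So $\xi\equiv0$ is the unique median, 2° holds, and $G(\cdot,\delta_0)\equiv0$ for $\delta_0<\frac12-p$. The exponential density satisfies 4°.

Write $k=k_n$ and take $n$ large. Let $E_n$ be the event that at least $k$ of the $X_i$ exceed $t_n$ and none exceeds $2\log n$. The number exceeding $t_n$ is binomial with mean $2k$, so Chebyshev's inequality and a union bound give $P(E_n)\geqslant1-2/k-1/n\geqslant\frac45$.

Consider the values $W_i$ attached to the $k$ largest $X_i$. Given $X^n$, each of their $2^k$ patterns has probability at least $p^k$. At least a quarter of the patterns have more than $k/2$ ones, by symmetry and because $\binom{k}{k/2}\leqslant2^{k-1}$ for even $k$. So the ones form a strict majority with conditional probability at least $\frac14(2p)^k=\frac14e^{-ck}$.

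Suppose that this happens and that $E_n$ occurs. For $x>2\log n$, the neighbors of $x$ are the $k$ largest $X_i$, so $\xi_{nk}(x)\geqslant g(t_n)\geqslant n^3$. These $x$ have $Q$-measure $n^{-2}$, whence $H_{nk}(Z_n)\geqslant n$. This proves (4) and completes the proof of Theorem 1. ∎

## § 3. Some Remarks

**1.** For completeness we recall the standard verification of (1) for the usual norms.

For the maximum norm, a nonempty set cut out by a ball is also cut out by its own bounding box. That box is determined by $2d$ of the points, so there are at most $n^{2d}+1$ sets.

For the Euclidean norm, let $s(n,l)$ be the largest number of sign vectors in $\{-,0,+\}^n$ attained by $n$ affine functions on $R^l$. The regions on which the first $n-1$ signs are constant are convex. A nonconstant $n$th function splits only the regions meeting its zero hyperplane, each into at most three parts. Thus $s(n,l)\leqslant s(n-1,l)+2s(n-1,l-1)$, and induction from $s(0,l)=s(n,0)=1$ gives $s(n,l)\leqslant(2n+1)^l$. Now $\|x_i-x\|^2-r^2$ is affine in $(x,\|x\|^2-r^2)\in R^{d+1}$, so balls cut out at most $(2n+1)^{d+1}$ sets.

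**2.** Assumption (1) cannot be omitted. *There is a norm on $R^3$ such that, whenever $k_n\to\infty$ and $k_n/n\to0$, some $(X,Y)$ satisfying* 1°–4° *has $\limsup P(H_{nk_n}(Z_n)\geqslant1)=1$.*

The norm is a symmetric version of a construction of Naszódi and Taschuk [9, Example 4]. Take distinct Euclidean unit vectors $u_1,u_2,\cdots$ with third coordinate $0$, and list the nonempty finite sets of positive integers as $I_1,I_2,\cdots$. Put $w_j=(0,0,j)$ and $r_j=\sqrt{1+j^2}$. The points $\pm(u_i-w_j)/r_j$, $i\in I_j$, $j\geqslant1$, together with $\pm(0,0,1)$, form a compact symmetric subset of the Euclidean sphere which spans $R^3$. Its convex hull is the unit ball of a norm and contains no other point of that sphere. Hence $\|u_i-w_j\|\leqslant r_j$ if and only if $i\in I_j$.

Taking small neighborhoods of these points, we get for every $M$ a configuration of disjoint open balls $U_1,\cdots,U_M$ and $V_I$, $\emptyset\neq I\subset\{1,\cdots,M\}$, with the following property. Each point of $V_I$ is closer to every point of $\bigcup_{i\in I}U_i$ than to any point of the other $U_i$.

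Let $n$ run through a subsequence along which $\sum(8k_n/n+n^{-2})<1$. For each such $n$ take a translate of the configuration with $M=n^3$. Place the translates so that they tend to infinity, and each is farther than its own diameter from the others and from the unit ball. In the configuration for $n$, divide mass $8k_n/n$ equally among the $U_i$ and mass $n^{-2}$ equally among the $V_I$. Give the remaining mass to the open unit ball, and let $Q$ be uniform within each ball. Put $Y=Wg(X)$, where $W$ is an independent indicator with mean $\frac14$, and $g\geqslant0$ is continuous and at least $n^22^{n^3}$ on the configuration for $n$. Conditions 1°–3° hold as in (IV), with $\xi\equiv0$. Condition 4° holds because $\{f>a\}$ is a union of open balls.

With probability at least $1-2/n-2/k_n$, three things happen in the configuration for $n$: no observation lies in any $V_I$, no two lie in the same $U_i$, and at least $k_n$ observations with $W=1$ lie in $\bigcup U_i$. Let $I$ index the balls $U_i$ containing an observation with $W=1$. For $x\in V_I$, all $k_n$ neighbors then have $W=1$, so $\xi_{nk_n}(x)\geqslant n^22^{n^3}$. As $Q(V_I)\geqslant n^{-2}2^{-n^3}$, we get $H_{nk_n}(Z_n)\geqslant1$.

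**3.** Chen and Zhao ask whether the rate $O(e^{-cn})$ can occur with unbounded $Y$. It can, at least without noise. If $Y$ is a continuous function of $X$ and 3° holds, no index is high or low, so the second term of (11) disappears. For example, $Y=X$ with $X$ standard exponential has $G(x,\delta)=2|x|$, and attains this rate whenever $k_n/n\to0$.
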